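# Steady or Pulsed? Optimizing the Feed of a Channel Subject to Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a channel that blocks when it holds $N\ge2$ particles and is flushed after a mean time $b$, and we maximize its throughput over all time-dependent Poisson intensities. For every $N$ and every transit time distribution with finite mean $\tau$, we determine the optimum to leading order as $b/\tau\to\infty$. In this limit modulation gains a factor between $1$ and $N^{1/N}$, and it gains if and only if $N$ is below a critical capacity. The critical capacity is infinite if the distribution has an atom and finite if it has a density of bounded variation. A Fourier criterion identifies the distributions for which there is no gain at any capacity.

At finite $b$ the two standard models behave in opposite ways. For a constant transit time we obtain the exact optimum for all $N$ and $b$, when the source may be restarted at each reopening. It is approached by a train of pulses. We also solve the irreversible problem with a deadline. For exponential transit times and $b>3\tau$, the gain is at most $b/(b-3\tau)$, whatever $N$. In the circular Markov model no intensity fixed in advance beats the best constant one, for all rates if $N=2$ and for sufficiently slow deblocking if $N\ge3$.

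**Keywords:** exact results; non-equilibrium processes; optimal control

## 1. Introduction

Filters, pores and traffic lanes stop conducting when too many objects occupy them at once. In a minimal description [1], particles arrive at random and block the channel as soon as $N$ of them are inside together. If the blockage is cleared after a delay [2], feeding the channel harder can lower its output.

Page, Resing, Viot and Talbot [3] asked how this output can be maximized. They solved a circular Markov model with exponential transit and blockage times. For $N=2$ they found its best constant intensity and mapped its steady state onto the model with a constant transit time. They also optimized a source of finite duration. With a constant transit time, the published steady state solutions cover $N\le3$ [4, 5], and a prescribed inhomogeneous flux was studied in [6]. To our knowledge, the optimization has only been carried out over constant intensities.

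An operator can, however, vary the intensity in time. Bunching the particles makes them more likely to meet within a bunch, but it can prevent different bunches from meeting at all. Here we determine which effect wins. Section 2 treats every capacity and every transit time distribution of finite mean, in the limit of long blockages. Sections 3 and 4 treat the models of [3] at finite parameters. Despite their steady state mapping, one favors a steady feed and the other pulses.

Several of the ideas have precedents. The halving of pair collisions by pulses is the principle of slotted ALOHA [7]; our task is to bound what *any* profile can achieve. Our Fourier criterion for $N=2$ is a one-sided analogue of the clustering criterion for bounded repulsive potentials [8]. The cost of fluctuating input at a fixed mean is the subject of Ross's conjecture for queues [9, 10] and of work on the gain of entrainment [11, 12]. In our problem the mean input is free and the throughput is not concave in it. Section 3 uses storage functions [13] and a quadratic relative entropy [14].

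One natural statement is only partly proved. For the circular model with $N\ge3$, we establish exact optimality of the steady feed only below a deblocking rate that depends on $N$ and is not explicit.

## 2. Reversible Blockage with an Arbitrary Transit Time Distribution

Particles are offered according to a Poisson process with a locally bounded intensity $\lambda(t)$, which we call the feed. Their transit times are independent copies of a variable $\sigma>0$ with tail $\bar G(t)=P(\sigma>t)$ and finite mean $\tau$. **We take $\tau$ as the unit of time.** When $N\ge2$ particles are present the channel blocks and rejects all arrivals. After an independent blockage time, of any distribution with mean $b\in(0,\infty)$, the $N$ particles leave and the channel reopens. The throughput is the upper limit of the mean number of exits per unit time, starting from an empty channel.

We distinguish three classes of protocol.

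- A *steady* protocol has constant $\lambda$.
- A *scheduled* protocol is any function $\lambda(t)$ fixed in advance.
- A *responsive* protocol chooses a new feed at each reopening, using everything that has happened so far.

The suprema of the throughput over these classes are $J_{\rm st}\le J_{\rm sch}\le J_{\rm res}$.

Apply a feed to an empty channel. Let $T$ be the time of the first blockage and $A$ the number of particles admitted, so that $EA=E\int_0^T\lambda$. Call the feed *regular* if it is eventually periodic with positive mean, constants included. Then $ET<\infty$. The following renewal fact is proved in Section 6.1.

**Lemma 1.** *$J_{\rm res}$ is the supremum of $EA/(ET+b)$ over regular feeds. The throughput of a periodic schedule with positive mean is at least the infimum of this ratio over its time shifts.*

A steady feed with mean blocking time $\nu(\lambda)$ has throughput $j(\lambda)=\lambda\nu/(\nu+b)$.

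### 2.1 Optimal throughput for long blockages

The *load* of a feed is
$$m(t)=\int_0^\infty \bar G(s)\,\lambda(t-s)\,ds .$$
It is the mean number of particles that would be present without blocking. Writing $\langle\cdot\rangle$ for the average over a period, define the *overlap constant*
$$w_N=\inf\{\langle\lambda\, m^{N-1}\rangle:\ \lambda\ge0\text{ bounded and periodic},\ \langle\lambda\rangle=1\}.\tag{1}$$
The constant feed shows that $w_N\le1$, and we show in Section 2.2 that $w_N\ge1/N$.

**Theorem 1.** *Fix $N$ and the distribution of $\sigma$. As $b\to\infty$,*
$$J_{\rm st}\sim\frac{N-1}{N}\left(\frac{(N-2)!}{b}\right)^{1/N},\qquad J_{\rm sch}\sim J_{\rm res}\sim w_N^{-1/N}J_{\rm st}.$$

**Lower bounds.** Take $f$ admissible in (1), with period $L$, load $m_f$ and $\langle fm_f^{N-1}\rangle=w$. Apply any shift of the feed $\varepsilon f$ to an empty channel, and let $S(t)=P(T>t)$.

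Adding particles can only advance the blockage. The Mecke formula [15] therefore bounds the mean number of $(N-1)$-tuples present in an open channel at time $t$ by $S(t)(\varepsilon m_f(t))^{N-1}/(N-1)!$. Multiplying by $\varepsilon f(t)$ bounds the density of $T$, and integration gives
$$1\le h\,(ET+L),\qquad h=\varepsilon^Nw/(N-1)! .$$
Also $EA\ge\varepsilon(ET-L)$. By Lemma 1 the throughput is at least $\varepsilon(1-2hL)/(1+hb)$. Choose $\varepsilon$ so that $h=1/((N-1)b)$. Taking $f=1$, and then $f$ nearly optimal in (1), gives the two lower bounds.

**Upper bounds.** For a feed of total mass one supported in $[0,L]$, put $I=\int\lambda m^{N-1}dt$. We first show that
$$\liminf_{L\to\infty}\ L^{N-1}\inf I\ \ge\ w_N.\tag{2}$$
Repeat the feed with period $L'=(1+\eta)L$. On $[0,L]$ the earlier copies add a load
$$\tilde m\le\sum_{k\ge0}\bar G(\eta L+kL')=o(1/L),$$
because $E\sigma<\infty$. By (1), the norm of $m+\tilde m$ in $L^{N-1}(\lambda\,dt)$ is at least $w_N^{1/(N-1)}/L'$. Minkowski's inequality, followed by $\eta\to0$, gives (2).

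Fix $0<w<w_N$, a length $L$ with $\inf I\ge wL^{1-N}$, and $d>0$. Given a regular feed, cut time into consecutive blocks, each ending when its length reaches $L$ or its mass reaches $d$. Consider a block of length $\ell$ and mass $a$ that begins with the channel open.

The probability that exactly $N$ particles are offered in this block, and that they all overlap, is $e^{-a}a^NI/(N-1)!$. Here $I$ refers to the normalized feed of the block. The conditional probability $P$ of a blockage in the block thus satisfies
$$P\ge cL(a/L)^N,\qquad c=e^{-d}w/(N-1)! .$$
For $b>L$, set
$$j=\max_{x\ge0}\frac{x}{1+(b-L)cx^N}=\frac{N-1}{N}\big((N-1)c(b-L)\big)^{-1/N}.$$
Charge the term $jb$ to the block in which the blockage occurs. The conditional contribution of our block to $E[A-j(T+b)]$ is then at most
$$a-j\ell(1-P)-jbP\ \le\ a-j\ell-j(b-L)\,cL(a/L)^N .$$
If $\ell=L$ this is nonpositive by the choice of $j$. If $a=d$ it is negative for large $b$, since $jb\to\infty$. Lemma 1 gives $J_{\rm res}\le j$, and we let $w\to w_N$ and $d\to0$.

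For a steady feed, blocks of length $L$ have $L^{N-1}I\to1$. The same argument then applies with any $w<1$, the shorter blocks being handled by (2). ∎

### 2.2 The critical capacity

Theorem 1 identifies the gain from modulation as $w_N^{-1/N}$. We now find when it exceeds one and how large it can be.

**Theorem 2.**

(a) *$1/N\le w_N\le1$, and $w_N=1/N$ if and only if $\sigma$ is constant.*

(b) *There is a critical capacity $N_c\in\{2,3,\dots,\infty\}$ such that $w_N<1$ if and only if $N<N_c$.*

(c) *$N_c=2$ if and only if $E\sin(\omega\sigma)\ge0$ for all $\omega>0$. For any $N$, the equality $w_N=1$ requires*
$$2\omega\,E\sin(\omega\sigma)+(N-2)\,|1-Ee^{i\omega\sigma}|^2\ge0\quad\text{for all }\omega>0.\tag{3}$$

(d) *$N_c=\infty$ if the distribution of $\sigma$ has an atom. $N_c<\infty$ if it has a density of bounded variation.*

(e) *If $\sigma\le\sigma_+$ and $\bar G(t)^{N-1}\ge1-t/\sigma_+$ on $[0,\sigma_+)$, then $w_N=\sigma_+^{N-1}/N$. This value is approached by narrow pulses with spacing tending to $\sigma_+$.*

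*Proof.* Let $\lambda$ be admissible in (1), so that $\langle m\rangle=1$. Write $E_\lambda F=\langle\lambda F\rangle$ and $P_\lambda$ for the average and the probability seen by an arriving particle. We use two facts. The first is
$$P_\lambda(m\le x)\le\langle\min(m,x)\rangle\le x.\tag{4}$$
To see this, let $m'\le m$ be the load of $\lambda'=\lambda\mathbf 1_{\{m\le x\}}$. The function $m$ is continuous, and $m'$ cannot increase on an interval where $\lambda'=0$. Hence $m'\le x$ everywhere. Since $\langle\lambda'\rangle=\langle m'\rangle$, (4) follows.

For the second, let $\Lambda_s(t)=\int_{t-s}^t\lambda$, so that $m=E\Lambda_\sigma$. Decomposing $\Lambda_s^N$ according to the latest of its $N$ points and using Jensen's inequality, we get
$$N\int_0^sE_\lambda\Lambda_v^{N-1}\,dv=\langle\Lambda_s^N\rangle\ge s^N.\tag{5}$$

(e) Let $U$ be uniform on $[0,\sigma_+]$. Minkowski's inequality gives, for each $t$,
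$$\big(E\Lambda_U(t)^{N-1}\big)^{1/(N-1)}\le\int_0^{\sigma_+}P(U>s)^{1/(N-1)}\lambda(t-s)\,ds\le m(t).$$
With (5), this yields $E_\lambda m^{N-1}\ge\sigma_+^{N-1}/N$. For pulses of width $\eta$ and period $\sigma_++\eta$, the load during a pulse is at most the mass already delivered in it. Thus $E_\lambda m^{N-1}\le(\sigma_++\eta)^{N-1}/N$.

(a) By (4), $D(x)=P_\lambda(m>x)-(1-x)_+$ lies in $[0,1]$, and
$$E_\lambda m^{N-1}-\frac1N=(N-1)\int_0^\infty x^{N-2}D(x)\,dx\ge0 .$$
For constant $\sigma$ equality holds in the infimum, by (e). Conversely, if $w_N=1/N$, then $\int D\to0$ along a minimizing sequence, so $w_2=1/2$.

The function $Q(s)=E_\lambda\Lambda_s$ is nondecreasing, and (5) gives $\int_0^sQ\ge s^2/2$. Hence $\Delta(s)=Q(s)-s/2\ge0$. For $s<s'$ we also have $sQ(s)+(s'-s)Q(s')\ge s'^2/2$, which implies
$$\Delta(s)+\Delta(s')\ge\frac{s(s'-s)}{2s'} .$$
Average this over two independent transit times. If $\sigma$ is not constant, $E_\lambda m-1/2=E\Delta(\sigma)$ is bounded below by a positive number independent of $\lambda$. So $w_2>1/2$.

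(b) The norm $(E_\lambda m^{N-1})^{1/(N-1)}$ is nondecreasing in $N$. Therefore $w_N=1$ implies $w_{N+1}=1$.

(c) Put $\varphi(\omega)=Ee^{-i\omega\sigma}$. The Fourier transform of $\bar G$ is $\gamma=(1-\varphi)/(i\omega)$, with $\operatorname{Re}\gamma=E\sin(\omega\sigma)/\omega$. For $\lambda=1+a\cos\omega t$,
$$E_\lambda m^{N-1}=1+\tfrac14(N-1)a^2\big[2\operatorname{Re}\gamma+(N-2)|\gamma|^2\big]+O(a^3),$$
which gives (3). For a general feed with Fourier coefficients $\lambda_k$ at frequencies $\omega_k$,
$$E_\lambda m=1+\sum_{k\ne0}|\lambda_k|^2\operatorname{Re}\gamma(\omega_k).$$
This proves sufficiency for $N=2$.

(d) If $N_c<\infty$, then (3) gives $E\sin(\omega\sigma)\ge-C/\omega$. For any $s>0$, the average of $(1-\sin\omega s)E\sin(\omega\sigma)$ over $\omega\in[0,\Omega]$ therefore has a nonnegative lower limit as $\Omega\to\infty$. By dominated convergence its limit is $-P(\sigma=s)/2$, so there is no atom. The statement on densities is proved in Section 6.2. ∎

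**Examples.** For a gamma distribution of shape $k$, $E\sin(\omega\sigma)$ has the sign of $\sin(k\arctan(\omega/k))$. Thus $N_c=2$ exactly when $k\le2$, which includes the exponential case. For $k>2$ we have $2<N_c<\infty$: modulation helps narrow channels but not wide ones. If $\sigma$ is uniform on $[\sigma_-,\sigma_+]$, part (e) gives $w_2=\sigma_+/(\sigma_-+\sigma_+)$. Over all capacities and distributions, the largest limiting gain is $3^{1/3}\approx1.44$.

## 3. Exponential Transit Times and the Circular Markov Model

Let $\sigma$ be exponential with rate $\mu=1$. The circular Markov model of [3] is the case in which the blockage time is also exponential, with rate $r=\mu^*/\mu=1/b$.

**Theorem 3.**

(a) *For every $N$ and every blockage time distribution with mean $b>3$,*
$$J_{\rm res}(b)\le J_{\rm st}(b-3)\le\frac{b}{b-3}\,J_{\rm st}(b).$$

(b) *In the circular model with $N=2$, $J_{\rm sch}=J_{\rm st}$ for every $r>0$.*

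(c) *For each $N\ge3$ there is $r_0(N)>0$ such that, in the circular model, $J_{\rm sch}=J_{\rm st}$ for all $r<r_0(N)$.*

Part (a) says that no protocol is worth more than shortening the blockage by three transit times.

### 3.1 A bound for all capacities

Let $p_n(t)$, $0\le n<N$, be the probability that the channel is open and holds $n$ particles, and put $q=\sum p_n$. With the convention $p_{-1}=p_N=0$,
$$\dot p_n=\lambda(p_{n-1}-p_n)+(n+1)p_{n+1}-np_n+\rho\,\delta_{n0}.\tag{6}$$
In the circular model $\rho=r(1-q)$. When we follow a single open period, $\rho=0$.

Let $m>0$ solve $\dot m=\lambda-m$. Put $\pi_n=e^{-m}m^n/n!$, $\Pi=\sum_{n<N}\pi_n$ and $u_n=p_n/\pi_n$, with $u_N=0$. Then
$$\dot u_n=\frac{\lambda n}{m}(u_{n-1}-u_n)+m(u_{n+1}-u_n)+\rho e^m\delta_{n0}.\tag{7}$$
Define
$$Z=\sum_{n<N}\pi_nu_n^2,\qquad \mathcal E=\sum_{n<N}\pi_n(u_n-u_{n+1})^2 .$$
Summation by parts gives
$$\dot Z=-(\lambda+m)\,\mathcal E+2\rho u_0.\tag{8}$$
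Arrivals and departures thus dissipate the same quadratic form. This is the reason why modulation is ineffective.

Let $\theta(m)=\min_u m\mathcal E/Z$. It is the decay rate of the survival probability under the steady feed $m$. Testing with $u\equiv1$ gives $\theta(m)\le m\beta(m)$, where $\beta=\pi_{N-1}/\Pi=-(\ln\Pi)'$. The mean blocking time equals $1/\theta$ from the quasi-stationary distribution and is largest from the empty state, so $\theta\ge1/\nu$. From [3, 5] and the definition of $\beta$,
$$x\nu(x)=\sum_{i=0}^{N-1}\frac{N}{i+1}\,c_ix^{-i},\qquad\frac1{\beta(y)}=\sum_{i=0}^{N-1}c_iy^{-i},\qquad c_i=\frac{(N-1)!}{(N-1-i)!}.\tag{9}$$
Finally, set $\Theta(m)=\int_0^m\theta(x)\,dx/x$ and $\Psi=(\Theta-\ln\Pi)/2$.

*Proof of Theorem 3(a).* Take a regular feed and $\rho=0$, so that $q=S$. By (8),
$$\frac{d}{dt}(e^\Theta Z)\le-2\theta\,e^\Theta Z .$$
The Cauchy–Schwarz inequality gives $S^2\le\Pi Z$. Starting from the empty channel and letting $m(0)\downarrow0$, we obtain
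$$-\ln S(t)\ge\int_0^t\theta(m(s))\,ds+\Psi(m(t)).$$
Since $S(T)$ is uniform on $[0,1]$, it follows that $E[\int_0^T\theta(m)+\Psi(m(T))]\le1$.

Put $j=J_{\rm st}(b-3)$ and $B=j(b-3)$. For all $x>0$ we have $(x-j)\nu(x)\le B$, and hence $x-j\le B\theta(x)$. As $\int_0^T\lambda=m(T)+\int_0^Tm$,
$$EA-jET\le B+\sup_{y\ge0}\,[\,y-B\Psi(y)\,].\tag{10}$$

Now $\Psi'=(\theta/y+\beta)/2\ge\theta/y$, so $B\Psi'(y)\ge(1-j/y)_+$. A termwise comparison in (9) gives $x\nu(x)\ge2/\beta(y)$ at $x=y/2$. For $y\ge5j$ it follows that
$$B\beta(y)\ge2(1-2j/y)\ge\tfrac65,\qquad B\theta(y)/y\ge\tfrac45,$$
and so $B\Psi'(y)\ge1$. The supremum in (10) is therefore at most $j(1+\ln5)<3j$. Thus $EA\le j(ET+b)$, and Lemma 1 applies. The second inequality in (a) is immediate from $j(\lambda)=\lambda\nu/(\nu+b)$. ∎

### 3.2 $N=2$

The exit rate is $R=p_1+2\rho$. We exhibit a function $V\ge0$ of the state such that $R+\dot V\le J_{\rm st}$ for every schedule. Integration then proves Theorem 3(b).

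With $x=p_1/p_0$, Eq. (6) gives
$$\frac{d}{dt}(x+\ln p_0)=-x^2+(1-x)\frac{\rho}{p_0},$$
in which the feed does not appear.

**Slow deblocking.** Let $s=\sqrt r<1/2$. The best steady throughput is $j=s/(2(1-s))$ [3]. Put
$$x_*=\frac{s}{1-s},\qquad y=e^{x-x_*},\qquad V=\frac{y^2p_0^2}{2s}.$$
Then $R+\dot V-j=-\alpha_2p_0^2+\alpha_1p_0-\alpha_0$, where
$$\alpha_2=\frac{y^2}{s}\big(s^2+(1-s^2)x^2\big),\qquad\alpha_1=(1-2s^2)x-2s^2+s(1-x)y^2,\qquad\alpha_0=\frac{s(1-2s)^2}{2(1-s)}.$$
It suffices to show that $\alpha_1\le2\sqrt{\alpha_0\alpha_2}$. We have
$$4\alpha_0\alpha_2=y^2(1-2s)^2\Big[(s+(1+s)x)^2+\frac{1+s}{1-s}\,(s-(1-s)x)^2\Big],$$
and
$$\alpha_1-y(1-2s)(s+(1+s)x)=(y-1)\big[s(1-x)y-(1-2s^2)x+2s^2\big].$$
The last bracket is decreasing in $x\ge0$ and vanishes at $x_*$, while $y-1$ has the sign of $x-x_*$. Their product is nonpositive, as required.

**Fast deblocking.** For $r\ge1/4$, $J_{\rm st}=2r$ [3]. If $r\ge1/2$, then $R\le2r$ and we take $V=0$. If $1/4\le r<1/2$, then $R-2r\le(p_1-p_0)/2$. With $y=e^{x-1}$ and $V=y^2p_0^2/(4r)$,
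$$\frac{p_1-p_0}{2}+\dot V=-\frac{y^2}{2r}\big(r+(1-r)x^2\big)p_0^2-\frac{p_0}{2}(x-1)(y^2-1)\le0.\qquad∎$$

### 3.3 $N\ge3$

For larger capacities we build the function $V$ from $e^\Theta Z$. Small corrections are needed to make the inequality exact at the optimal steady state. The construction, which proves Theorem 3(c), is given in Section 6.3.

## 4. Constant Transit Time

Now let $\sigma\equiv1$. Write $K_a$ for a Poisson variable of mean $a$, and $F(a)=P(K_a<N)$. The optimal feed can be found for every $N$ without solving the model under a steady feed.

### 4.1 Reversible blockage

**Theorem 4.** *For every $N$ and every blockage time distribution with mean $b$,*
$$J_{\rm res}=\sup_{a>0}\frac{E\min(K_a,N)}{F(a)+b\,(1-F(a))}.\tag{11}$$
*The optimum is approached by narrow pulses of mass $a$, one transit time apart, restarted at each reopening. If the blockage time is a fixed integer, no restart is needed and $J_{\rm sch}=J_{\rm res}$. The optimum exceeds the saturation value $N/b$ if and only if $b>N/(N-1)$.*

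*Proof.* Let $j$ be the right side of (11). Letting $a\to\infty$ shows that $j\ge N/b$.

Cut an open period into cells $[i,i+1)$. Consider a cell that begins with the channel open and in which $K$ particles are offered. None of them can leave the open channel during the cell. So at most $\min(K,N)$ are admitted, and $K\ge N$ forces a blockage.

Charge to the cell its open time, together with the blockage if one occurs. The mean charge is at least $b$ when $K\ge N$, and at least $\min(1,b)$ otherwise. For $b\ge1$, the cell makes a nonpositive contribution to $E[A-j(T+b)]$ by the definition of $j$. For $b<1$ the same holds because $j\ge N/b$. Lemma 1 gives $J_{\rm res}\le j$.

Conversely, use pulses of mass $a$, width $\eta$ and period $1+\eta$. Particles from different pulses never meet. Each pulse admits $\min(K_a,N)$ particles. It uses a time $1+\eta$ if $K_a<N$, and a mean time at most $b+\eta$ otherwise. Letting $\eta\to0$ gives (11). If the blockage time is a fixed integer $b$ and $b\eta<1$, a blockage in pulse $i$ ends between pulses $i+b-1$ and $i+b$. The uninterrupted train thus has the same limiting throughput.

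Finally, the ratio in (11) exceeds $N/b$ exactly when
$$N(b-1)>b\,E[N-K_a\mid K_a<N].$$
The conditional mean exceeds $1$ and tends to $1$ as $a\to\infty$. ∎

For $N=2$ a finite pulse mass is optimal as soon as $b>2$, whereas a finite steady optimum requires $b\gtrsim6.2$ [3, 5]. At $b=10$, Eq. (11) gives about $0.27$, against about $0.21$ for the best steady feed.

### 4.2 Irreversible blockage with a deadline

Suppose that the channel never reopens and that exits are counted up to a time $t_s>0$.

**Theorem 5.** *For every $N$, the supremum over all feeds of the mean number of exits by time $t_s$ is $M_n$, where $n=\lceil t_s\rceil-1$ and*
$$M_0=0,\qquad M_{k+1}=\max_{a\ge0}\big[\,aP(K_a\le N-2)+M_kF(a)\,\big].\tag{12}$$

*Proof.* Almost surely, every counted particle enters in one of the first $n$ cells. Let $K^{(i)}$ be the number offered in cell $i$. If $K^{(i)}\ge N$, the channel blocks before any particle from that cell or a later one can leave. The number of exits is therefore at most
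$$\sum_{i<n}K^{(i)}\,\mathbf 1\{K^{(0)},\dots,K^{(i)}<N\}.$$
The $K^{(i)}$ are independent Poisson variables, so maximizing the mean over their parameters gives (12). Equality is attained by $n$ pulses of width $\eta$ and period $1+\eta$, with $n(1+\eta)\le t_s$. ∎

For $N=2$, the optimal mass with $k$ further pulses to come is $1/(1+M_k)$, and
$$M_{k+1}=(1+M_k)\,e^{-1/(1+M_k)}.$$
Hence $M_{k+1}^2-M_k^2\to1$ and $M_n\sim\sqrt{t_s}$. The long-time formula of [3] for a steady source has a maximum of about $0.638\sqrt{t_s}$.

## 5. Conclusion

Whether a blocking channel should be fed steadily depends on the shape of its transit time distribution. For long blockages the gain from modulation is $w_N^{-1/N}$, and it exceeds one exactly below a critical capacity. With a constant transit time, pulses restarted at each reopening are optimal for all $N$ and $b$. With exponential transit times the relative gain is $O(\tau/b)$ uniformly in $N$, and schedules gain nothing in the cases covered by Theorem 3(b, c). The steady state mapping between these two models therefore does not extend to their optimal operation.

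In the circular model the case $r\ge1$ is trivial, since the exit rate never exceeds $Nr$. We expect $J_{\rm sch}=J_{\rm st}$ also for $N\ge3$ and $r_0(N)\le r<1$, but we have not proved it.

## 6. Appendices

### 6.1 Proof of Lemma 1

Under a periodic feed of positive mean, each period has a fixed positive probability of supplying $N$ overlapping particles. The remaining open time therefore has a bounded mean, whatever the current state.

Let $j$ be the supremum in the lemma. Repeating one feed after every reopening gives $J_{\rm res}\ge j$, by the renewal reward theorem.

For the converse, fix a responsive protocol and a horizon $t$, and replace the intensity by $1$ after time $t$. Every open period now has a regular feed. Let $n(t)$ be the number of cycles begun by time $t$, and $(A_i,T_i,B_i)$ their admissions, open times and blockage times. Since the $B_i$ are independent and identically distributed, $En(t)=O(t)$. Conditioning at the start of each cycle gives
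$$E\sum_{i\le n(t)}A_i\le j\,E\sum_{i\le n(t)}(T_i+B_i).$$
The last sum exceeds $t$ by at most the remaining open time plus $B_{n(t)}$. For every $K$,
$$EB_{n(t)}\le K+En(t)\,E[B_1;B_1>K],$$
so this excess has mean $o(t)$. Admissions and exits differ by at most $N$, and hence $J_{\rm res}\le j$.

For a periodic schedule, the same conditioning gives $E\sum_{i\le n(t)}A_i\ge j't$, where $j'$ is the infimum over shifts. The admissions after time $t$ in the last cycle have a bounded mean. ∎

### 6.2 Finiteness of the critical capacity

Suppose that $\sigma$ has a density of bounded variation, and use $\varphi$ and $\gamma$ as in Section 2.2. The function $(1+i\omega)\gamma=1+\gamma-\varphi$ has no real zero. It is $1$ plus the Fourier transform of an integrable function, so by Wiener's lemma its reciprocal is the transform of a finite measure. So is $(1+i\omega)\varphi$.

Hence $1/\gamma-i\omega=\varphi/\gamma$ is the transform of a finite measure $k$ of total mass $1$, and $\lambda=\dot m+k*m$. Put $\delta=m-1$, so that $\langle\delta\rangle=0$. A total derivative averages to zero, so for every continuous $\psi$,
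$$E_\lambda\psi(\delta)=\langle\psi(\delta)-\delta\rangle+\langle\psi(\delta)\,k*\delta\rangle.\tag{13}$$

Let $\eta=1/(12\|k\|)$, where $\|k\|\ge1$ is the total variation. Put
$$v(x)=|x|\min(|x|,\eta),\qquad\psi(x)=\bar x+\frac{\bar x^2}{2\eta},$$
where $\bar x$ is the nearest point to $x$ in $[-\eta,\eta]$. Checking the ranges separately gives
$$|\psi(x)|\le\tfrac32\min(|x|,\eta),\qquad\psi(x)-x\ge\frac{v(x)}{4\eta}-\tfrac54\big(x-\tfrac65\eta\big)_+ .$$
Since $\min(|x|,\eta)\,|x'|\le v(x)+v(x')$, the last term of (13) is at least $-3\|k\|\langle v(\delta)\rangle$. By the choice of $\eta$,
$$E_\lambda\psi(\delta)\ge-\tfrac54\big\langle(\delta-\tfrac65\eta)_+\big\rangle.\tag{14}$$

Now let $f_n(x)=((1+x)^n-1)/n$ for $x\ge-1$, with $n\ge2/\eta$. For $x\le-\eta$ we have $f_n\ge-1/n\ge\psi$. The ratio $(f_n(x)-x)/x^2$ is nondecreasing, so $f_n\ge\psi$ on $[-\eta,\eta]$ as well. Consequently
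$$f_n(x)-\psi(x)\ge(f_n(x)-f_n(\eta))_+\quad\text{for all }x\ge-1.$$
By (4), $P_\lambda(\delta>y)\ge\langle(\delta-y)_+\rangle$. Therefore
$$E_\lambda[f_n(\delta)-\psi(\delta)]\ge\int_\eta^{6\eta/5}(1+y)^{n-1}P_\lambda(\delta>y)\,dy\ge\frac\eta5(1+\eta)^{n-1}\big\langle(\delta-\tfrac65\eta)_+\big\rangle .$$
For $n$ large, independently of $\lambda$, this compensates (14). Then $E_\lambda m^n\ge1$ for every admissible feed, that is, $w_{n+1}=1$. ∎

### 6.3 Exact optimality of the steady feed for $N\ge3$

Fix $N\ge3$ and let $r\to0$. Positive constants $c,C$ do not depend on $r$.

By (9), $\nu(x)=(N-1)!\,x^{-N}(1+O(x))$. Also $j(x)\le rx\nu(x)$, which is $O(r)$ when $x$ is bounded away from zero. So for small $r$ the steady optimum $j=J_{\rm st}$ is attained at an intensity $\varepsilon\to0$, and maximizing $x\nu/(\nu+1/r)$ gives
$$\varepsilon^N\sim(N-2)!\,r,\qquad j/\varepsilon\to q_0:=(N-1)/N .$$

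The eigenvalues defining $\theta(m)$ have product $m^N$ and tend to $0,1,\dots,N-1$ as $m\to0$. Hence $\theta$ is analytic near $0$, with $\theta(m)\sim m^N/(N-1)!$. Moreover $\theta\ge1/\nu\ge cm^N$ on $(0,N]$.

**Reduction to three inequalities.** Given a schedule, let $m(0)=1$ and let $m$ follow $\dot m=\lambda-m$, reflected so that it stays at or below $N$. Thus $\dot m=\lambda-\tilde\lambda-m$, where $0\le\tilde\lambda\le\lambda$ and $\tilde\lambda=0$ unless $m=N$.

Put $\bar n=\sum np_n$. By (6), $y=\bar n/q$ satisfies $\dot y\le\lambda-y$, and $y<N$. Hence $\bar n\le mq$ at all times. The exit rate is $R=\bar n+Nr(1-q)$.

For a function $V(p,m)$, write
$$\dot V=(\lambda-\tilde\lambda)\,\mathcal AV+\tilde\lambda\,\mathcal A_0V+\mathcal DV .$$
Here $\mathcal A_0=\sum(p_{n-1}-p_n)\partial_{p_n}$, $\mathcal A=\mathcal A_0+\partial_m$, and $\mathcal D$ is the evolution operator at zero intensity. It suffices to find $V$, bounded below, such that whenever $\bar n\le mq$,
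$$F_A:=\mathcal AV\le0,\qquad F_D:=\frac{\mathcal DV+R-j}{\varepsilon}\le0,\qquad\mathcal A_0V\big|_{m=N}\le0.\tag{15}$$
Indeed, (15) gives $R+\dot V\le j$.

Start from $V_0=(\varepsilon/2r)\,e^\Theta Z$. With $X=m\mathcal E-\theta Z\ge0$, Eq. (8) gives
$$\mathcal AV_0=-\frac{\varepsilon e^\Theta X}{2rm},\qquad\frac{\mathcal DV_0}{\varepsilon}=e^\Theta\Big[-\frac X{2r}-\frac{\theta Z}r+(1-q)u_0\Big].\tag{16}$$
Also
$$\mathcal A_0Z=2\sum(\pi_{n-1}u_{n-1}u_n-\pi_nu_n^2)\le\sum(\pi_{n-1}-\pi_n)u_n^2,$$
which is nonpositive at $m=N$.

**Scaling near the optimum.** Put $\xi=m/\varepsilon$ and $\mathcal I=[1/2,2]$. For $\xi\in\mathcal I$ use the coordinates $\mathbf x=(\xi,q,z)$, where
$$z_n=\varepsilon^{(n+1-N)/2}(u_n-u_{n+1}),\qquad0\le n\le N-2 .$$
For each $\xi$, the pair $(q,z)$ is a linear coordinate system for $p$. Below, $o(1)$ denotes a polynomial of degree at most two in $(q,z)$ whose coefficients tend to zero in $C^2(\mathcal I)$. In particular $u_n=q+o(1)$ for $n<N$.

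Let $\mathcal T=\mathcal D+m\mathcal A$, the evolution operator under the steady feed $m$. By (6) and (7),
$$\varepsilon\mathcal A\to\partial_\xi-\xi^{-1}\sum(n+1)z_n\partial_{z_n},\qquad\mathcal T\to-\sum(n+1)z_n\partial_{z_n}.\tag{17}$$
The errors are vector fields in $(q,z)$ whose components are affine and $o(1)$. For $V=V_0$, Eq. (16) becomes
$$F_A=-\frac Y{2\xi}+o(1),\qquad F_D=-\frac Y2+\Phi+o(1),$$
where
$$Y=(N-2)!\sum_{n=0}^{N-2}\frac{\xi^{n+1}z_n^2}{n!},\qquad\Phi=\xi q+q(1-q)-\frac{\xi^Nq^2}{N-1}-q_0 .$$
Maximize $\Phi$ over $q$ and use $\xi^N\ge1+\frac N2(\xi^2-1)$. This gives
$$\max_q\Phi\le-\frac{(N-1)(1-\xi)^2}{4(N-1+\xi^N)},$$
and the maximizer is $q_0$ when $\xi=1$. Hence $\Phi\le-c\,d^2$ on each bounded range of $\xi$, where $d^2=(\xi-1)^2+(q-q_0)^2$.

**Making both inequalities strict.** Choose a smooth nondecreasing $\psi$ with $\psi'=(\xi-1)^2$ on $[0,2]$ and $\psi'=0$ for $\xi\ge3$. Choose a smooth $\chi$ supported inside $\mathcal I$, with $\chi'$ a positive constant on $[3/4,5/4]$ and $\chi'\ge-1/32$ everywhere. Put
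$$W_1=\psi+\chi\,(q-q_0)^2,\qquad\Xi=\partial_\xi W_1 .$$
Then $\Xi\ge c\,d^2$ on $\mathcal I\times[0,1]$. Fix $\kappa>0$ so small that $\Phi+\kappa\xi\Xi\le-c\,d^2$ on $[0,3]\times[0,1]$.

For $V_0-\kappa\varepsilon W_1$, the limits of $F_A$ and $F_D$ are
$$F_A^\infty=-\frac Y{2\xi}-\kappa\Xi,\qquad F_D^\infty=-\frac Y2+\Phi+\kappa\xi\Xi .$$
Both vanish at $\mathbf x_0=(1,q_0,0)$. Both are at most $-c|\mathbf x-\mathbf x_0|^2$ for $\xi\in\mathcal I$ and $q\in[0,1]$.

**Exact tangency.** Let $\mathbf x_*$ be the steady state with $\lambda=m=\varepsilon$. Flux balance gives $\varepsilon\pi_n(u_n-u_{n+1})=r(1-q)$ there, so $\mathbf x_*\to\mathbf x_0$. Take a smooth $\chi_1$ supported inside $\mathcal I$ and equal to $1$ near $\xi=1$, and set
$$V=(1+a)V_0-\kappa\varepsilon W_1+\varepsilon\chi_1(\xi)W_2,$$
$$W_2=\sum a_nz_n+(\xi-1)\Big[h_0+h_1(q-q_0)+\sum g_nz_n\Big]+h_2(\xi-1)^2 .$$
Let $F_T=F_D+\xi F_A=(\mathcal TV+R-j)/\varepsilon$. We determine the $2N+2$ coefficients $a,a_n,h_0,h_1,h_2,g_n$ by requiring that
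$$\partial_qF_T,\quad\partial_{z_n}F_T,\quad F_A,\quad\partial_qF_A,\quad\partial_\xi F_A,\quad\partial_{z_n}F_A$$
vanish at $\mathbf x_*$. These $2N+2$ quantities are affine in the coefficients. By (16) and (17), they converge respectively to
$$-a,\quad-(n+1)a_n,\quad h_0,\quad h_1,\quad2h_2,\quad g_n-(n+1)a_n .$$
The limiting system is homogeneous and invertible. So a solution exists for small $r$, and it tends to zero.

Along the curve of steady states with $\lambda=m$ we have $F_T=(j(m)-j)/\varepsilon$. This vanishes together with its derivative at $m=\varepsilon$. Since the $q$ and $z$ derivatives of $F_T$ vanish at $\mathbf x_*$, so does its $\xi$ derivative. Thus $F_A$ and $F_D$ both vanish at $\mathbf x_*$, together with their gradients.

We still have $F_A=F_A^\infty+o(1)$ and $F_D=F_D^\infty+o(1)$. On a fixed small ball about $\mathbf x_0$ their Hessians are negative definite for small $r$, so both functions are nonpositive there. Outside the ball, the bound $-c|\mathbf x-\mathbf x_0|^2$ dominates the quadratic error. This proves (15) for $\xi\in\mathcal I$.

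**Away from the optimum.** For $\xi\notin\mathcal I$ we have $V=(1+a)V_0-\kappa\varepsilon\psi(\xi)$. The first and third inequalities of (15) follow from those for $V_0$. For the second, use $\bar n\le mq$, $Z\ge q^2$ and $u_0\le e^mq$ in (16):
$$F_D\le\xi q+\frac{Nr-j}{\varepsilon}+(1+a)\Big[-\frac{\theta(m)}rq^2+e^{\Theta+m}q(1-q)\Big]+\kappa\xi\psi' .$$
For $K<\xi\le N/\varepsilon$ and small $r$, the right side is at most
$$(\xi+C)q-c\xi^Nq^2-\frac{q_0}2\ \le\ \frac{(\xi+C)^2}{4c\,\xi^N}-\frac{q_0}2 .$$
As $N\ge3$, this is negative for a sufficiently large fixed $K$. For $\xi\le K$ the right side converges uniformly to $\Phi+\kappa\xi\psi'$, which is bounded above by a negative constant outside $\mathcal I$.

Hence (15) holds everywhere for small $r$. Finally, $V$ is bounded below, because $V_0\ge0$ and the corrections are bounded for fixed $r$. This proves Theorem 3(c). ∎

## References

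[1] A. Gabrielli, J. Talbot and P. Viot, Non-Markovian models of blocking in concurrent and countercurrent flows, *Phys. Rev. Lett.* **110** (2013) 170601.

[2] C. Barré, J. Talbot and P. Viot, Stochastic model of single-file flow with reversible blockage, *EPL* **104** (2013) 60005.

[3] G. Page, J. Resing, P. Viot and J. Talbot, Optimizing the throughput of particulate streams subject to blocking, arXiv:1803.04406.

[4] C. Barré, J. Talbot, P. Viot, L. Angelani and A. Gabrielli, Generalized model of blockage in particulate flow limited by channel carrying capacity, arXiv:1505.03724.

[5] C. Barré, G. Page, J. Talbot and P. Viot, Recurrence dynamics of particulate transport with reversible blockage: from a single channel to a bundle of coupled channels, arXiv:1902.01725.

[6] C. Barré and J. Talbot, Stochastic model of channel blocking with an inhomogeneous flux of entering particles, *EPL* **110** (2015).

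[7] L. G. Roberts, ALOHA packet system with and without slots and capture, *Comput. Commun. Rev.* **5**(2) (1975) 28.

[8] C. N. Likos, A. Lang, M. Watzlawek and H. Löwen, Criterion for determining clustering versus reentrant melting behavior for bounded interaction potentials, *Phys. Rev. E* **63** (2001) 031206.

[9] S. M. Ross, Average delay in queues with non-stationary Poisson arrivals, *J. Appl. Probab.* **15** (1978) 602.

[10] T. Rolski, Queues with non-stationary input stream: Ross's conjecture, *Adv. Appl. Probab.* **13** (1981) 603.

[11] M. Sadeghi, M. A. Al-Radhawi, M. Margaliot and E. D. Sontag, No switching policy is optimal for a positive linear system with a bottleneck entrance, *IEEE Control Syst. Lett.* **3** (2019) 889.

[12] R. Massas and M. Margaliot, On the cost of entrainment in protein translation, arXiv:2607.25435.

[13] J. C. Willems, Dissipative dynamical systems, Part I, *Arch. Ration. Mech. Anal.* **45** (1972) 321.

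[14] P. Michel, S. Mischler and B. Perthame, General relative entropy inequality: an illustration on growth models, *J. Math. Pures Appl.* **84** (2005) 1235.

[15] G. Last and M. Penrose, *Lectures on the Poisson Process*, Cambridge University Press, 2017, Chapter 4.
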